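# Black-Box Unification of Monotone Algorithms: Selection Must Pay the Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the agents of a packing problem are split into $k$ classes, and that class $j$ has a monotone $c_j$-approximation algorithm. Returning the best of the $k$ solutions is not truthful. The unification framework of Azar and Gamzu restores truthfulness by comparing linear programs instead of solutions, and so loses their integrality gaps $d_j$. We ask whether this loss is necessary for deterministic mechanisms that access the algorithms, the linear programs and the feasibility constraint through queries. We prove the following.

1. For *selectors*, which return the solution of one of the given algorithms, we determine the optimal ratio exactly when all $c_j>1$. It is the root $\rho>\max_j c_j$ of $\sum_j c_jd_j/(\rho-c_j+c_jd_j)=1$. It is attained without inspecting any solution, and for fixed parameters, beating it takes $2^{\Omega(\sqrt n)}$ queries. Without linear programs, and for fixed $k$ and $c_j$, the best ratio of a selector with polynomially many queries lies between $\Omega(\sqrt n/\log n)$ and $O(\sqrt n)$.
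2. No deterministic monotone mechanism with $2^{o(n)}$ queries, selector or not, turns monotone $(1+\epsilon)$-approximations for two mutually exclusive classes into a $(2-\delta)$-approximation, for any fixed $\epsilon,\delta>0$. A universally truthful mechanism achieves $1+O(\sqrt\epsilon)$.

## 1 Introduction

Approximation algorithms for packing problems often divide the input into classes, solve each class separately, and keep the best solution. With strategic agents, the last step causes trouble. Truthfulness requires *monotonicity*: a winner who raises her bid must remain a winner. The maximum of two monotone algorithms need not be monotone, because a higher bid can lower the total value that one of them finds.

Azar and Gamzu [1] gave a general remedy for packing integer programs with choices. Their algorithm, MAX-Select, chooses a class by comparing scaled optima of the linear relaxations, and then runs the algorithm of that class. If class $j$ has a monotone $c_j$-approximation and integrality gap $d_j$, the result is a monotone $\sum_j c_jd_j$-approximation. The untruthful maximum achieves $\sum_j c_j$.

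The factors $d_j$ look avoidable. MAX-Select makes its choice without running any of the given algorithms, although they may estimate the optima far better than the relaxations do. A more careful rule could run them, also on hypothetical bids, to detect and correct harmful drops in value. We therefore ask:

> *Can monotone algorithms be unified, as black boxes, without paying the integrality gap?*

### 1.1 Our results

We study deterministic *unifiers*. A unifier may run the given algorithms and solve the relaxations on any bids, and may test any set of agents for feasibility. Its computation is otherwise unrestricted. A *selector* is a unifier that finally returns the solution of one of the algorithms on the submitted bids. MAX-Select is a selector, and so are the max and if-then-else operators of Mu'alem and Nisan [14].

**The optimal selector.** For $k\ge2$, let $\rho^*$ be the unique solution larger than $\max_j c_j$ of
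$$\sum_{j=1}^k \frac{c_jd_j}{\rho^*-c_j+c_jd_j}=1. \tag{1}$$
For equal parameters, $\rho^*=c+(k-1)cd$. For two classes, $(\rho^*-c_1)(\rho^*-c_2)=c_1d_1c_2d_2$. Section 3 shows that reweighting MAX-Select achieves $\rho^*$.

Our first main result, in Section 4, is a matching lower bound whenever all $c_j>1$. A selector with $Q$ queries fails to beat $(1-\delta)\rho^*$ already on classes of $O(d_j^2\log^2(d_jQ))$ agents. Thus the whole integrality gap must be paid, even when the algorithms are within one percent of optimal. When no relaxation is available, a selector with polynomially many queries loses $\Omega(\sqrt n/\log n)$, and $O(\sqrt n)$ is achievable.

**Arbitrary unifiers.** A unifier can do more than select. It may round bids, discard winners, or assemble a solution of its own. Our second main result, in Section 5, covers all such mechanisms with $2^{o(n)}$ queries. It concerns two mutually exclusive classes with monotone $(1+\epsilon)$-approximations, where the untruthful maximum is a $(1+\epsilon)$-approximation.

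Fix $\beta\in(0,1/2]$. Suppose that a monotone unifier always obtains a $1-\beta$ fraction of the value found by the algorithm of the class it serves. We prove that its ratio is at least $1/\beta-o(1)$. The case $\beta=1/2$ yields a lower bound of $2-o(1)$ for all monotone unifiers. Determinism is essential here, since randomization achieves $1+O(\sqrt\epsilon)$.

**Limits of the results.** These are query lower bounds. The hard programs have exponentially many constraints, and we claim nothing about mechanisms that read the constraint matrix or the code of the algorithms. For unifiers other than selectors, we do not determine the optimal ratio. In particular, we leave open whether they can achieve a constant independent of the integrality gaps.

### 1.2 Related work

Mu'alem and Nisan [14] showed that the maximum of monotone algorithms is monotone if the algorithms are also *bitonic*. Briest, Krysta and Vöcking [5] used this to build monotone approximation schemes, and Chekuri and Gamzu [7] studied composition by iterative packing. Azar and Gamzu [1] removed the bitonicity requirement at the price of the integrality gap. We know of no earlier lower bound for unifying monotone algorithms that allows general query strategies.

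More is known about making an arbitrary algorithm truthful. Babaioff, Lavi and Pavlov [2] do so with a loss logarithmic in the spread of the values. Christodoulou, Gkatzelis and Schoepflin [8] obtain a logarithmic approximation from black-box access to a solver. Neither mechanism is a selector.

The closest negative results also start from non-monotone algorithms. Chawla, Immorlica and Lucier [6] prove a polynomial loss under constraints that are not downward closed. For downward-closed constraints, Suksompong [15] rules out preserving a constant fraction of an algorithm's welfare at every input. His bound for preserving the approximation ratio permits only queries near the input, and no feasibility queries. Banihashem, Hajiaghayi and Lucier [4] prove an additive loss in expected welfare. Gergatsouli, Lucier and Tzamos [10] study the repair of non-monotone scalar functions.

We borrow several ideas. Raising winners one at a time until an informative query becomes hard to find follows [6, 15]. A uniform matroid with a cap on a hidden set appears in Svitkina and Fleischer [16] and Goemans et al. [11]. Spreading value evenly over many scales is familiar from lower bounds for clock auctions [9]. Our difficulty is that the oracles must themselves be monotone and nearly optimal on every input, so a single deception gains very little. We accumulate these gains along a chain of instances, in which consecutive members are joined by a *bridge* instance that imitates both.

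## 2 Preliminaries

In this section, we fix the model and show how to express our constructions as packing integer programs with choices. We use the following notation.

- A packing integer program with choices has binary variables and nonnegative packing constraints. Each agent owns some of the variables, at most one of which may equal 1, and she *wins* if one does. The feasible sets of winners form a downward-closed family, which we assume contains all singletons.
- For a nonnegative bid vector $u$, let $u(S)=\sum_{i\in S}u_i$. The *order of $u$* lists the agents by decreasing bid, with ties broken by index.
- The agents are partitioned into $k\ge2$ classes, as by the pairwise-disjoint choices-consistent attributes of [1]. We write $\mathrm{OPT}_j$ and $\mathrm{LP}_j$ for the integral and fractional optima of class $j$. The overall optimum satisfies $\mathrm{OPT}\le\sum_j\mathrm{OPT}_j$.
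- The classes are *independent* if there are no constraints between them. They are *exclusive* if every feasible set lies within one class.

**Definition 2.1.** An algorithm is *monotone* if a winner still wins when her bid increases and the other bids stay fixed. A *$(c,d)$-box* is a program for one class, together with a deterministic monotone algorithm $M$ for it, such that $\mathrm{OPT}(u)\le c\cdot u(M(u))$ and $\mathrm{LP}(u)\le d\cdot\mathrm{OPT}(u)$ for all $u$.

An algorithm can be equipped with truthful payments exactly when it is monotone (see [14]).

**Definition 2.2.** An *instance* is a program in which class $j$ forms a $(c_j,d_j)$-box with algorithm $M_j$. A *unifier* is a deterministic procedure that receives the classes, the parameters and a bid vector $v$, and outputs a feasible set. It may adaptively ask for $M_j(u)$, for $\mathrm{LP}_j(u)$, or whether a set is feasible. It is *monotone* if it is monotone in $v$ on every instance. It is a *selector* if its output is always $M_j(v)$ for some $j$.

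We will repeatedly use the following fact. If a second instance gives the same answers to all queries of a run, then the unifier has the same output on both instances at those bids.

**Lemma 2.3.** *Let $\mathcal F$ be a downward-closed family that contains all singletons and has no set larger than $r$. There is a packing integer program with choices whose feasible sets of winners are $\mathcal F$, and whose fractional optimum is the sum of the $r$ largest bids.*

**Proof.** Give agent $i$ two variables $x_{i,1},x_{i,2}$, and bound the sum of all variables by $r$. For each $S\notin\mathcal F$ and each $\phi:S\to\{1,2\}$, require $\sum_{i\in S}x_{i,\phi(i)}\le|S|-1$. The integral solutions give exactly $\mathcal F$. Every such $S$ has $|S|\ge2$, so setting both variables of the $r$ highest bidders to $1/2$ is fractionally feasible. This solution is clearly optimal. ∎

## 3 An Optimal Selector

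In this section, we give the upper bounds. Let $w_j=c_jd_j/(\rho^*-c_j+c_jd_j)$. By (1),
$$\sum_j w_j=1\qquad\text{and}\qquad c_j+c_jd_j\,\frac{1-w_j}{w_j}=\rho^*. \tag{2}$$

**Algorithm 1** Weighted-Select

1. Let $j$ be the smallest index that maximizes $\mathrm{LP}_j(v)/w_j$.
2. Return $M_j(v)$.

This is MAX-Select with different weights, and its analysis follows [1].

**Theorem 3.1.** *Weighted-Select is a monotone $\rho^*$-approximation.*

**Proof.** Suppose that class $j$ is selected, and let $\mathrm{ALG}=v(M_j(v))$. Then $\mathrm{LP}_j\le c_jd_j\mathrm{ALG}$, so
$$\mathrm{OPT}\le \mathrm{OPT}_j+\sum_{i\ne j}\mathrm{LP}_i\le c_j\mathrm{ALG}+\frac{1-w_j}{w_j}\mathrm{LP}_j\le\rho^*\mathrm{ALG}.$$
If a winner raises her bid, $\mathrm{LP}_j$ does not decrease and the other relaxations do not change. Hence $j$ is selected again, and she wins because $M_j$ is monotone. ∎

The proof uses only that $\mathrm{LP}_j$ is a nondecreasing function of the bids of class $j$, lying between $\mathrm{OPT}_j$ and $d_j\mathrm{OPT}_j$. Such a function can also be learned from $M_j$, by a greedy argument of the kind used to sketch valuations [3].

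**Theorem 3.2.** *If class $j$ has $n_j$ agents, there is a monotone selector with ratio $\sum_j 2c_j^{3/2}\sqrt{n_j}$ that only queries the algorithms, and does so $O(\sum_j n_j)$ times.*

**Proof.** Fix a class, and drop its index. Start with $U$ equal to the whole class, and compute $S=M(\mathbf 1_U)\cap U$. If $|S|\ge\sqrt{n/c}$, record $S$, remove it from $U$, and repeat. At most $\sqrt{cn}$ sets are recorded. At the end, every feasible subset of $U$ has at most $\sqrt{cn}$ agents.

Let $f(v)$ be the largest value of a recorded set or a singleton. The recorded sets do not depend on $v$, so $f$ is nondecreasing. Moreover, $f\le\mathrm{OPT}\le2\sqrt{cn}\,f$. Use $2\sqrt{cn}\,f$ in place of $\mathrm{LP}$ in Theorem 3.1, and note that $\rho^*\le\sum_jc_jd_j$. ∎

## 4 A Lower Bound for Selectors

In this section, we prove that queries do not help a selector to beat $\rho^*$.

**Theorem 4.1.** *Fix $k\ge2$, $c_1,\dots,c_k>1$ and $\delta\in(0,1)$. For all $d_1,\dots,d_k\ge1$ and $Q\ge2$, there are class sizes $n_j=O(d_j^2\log^2(d_jQ))$ for which every monotone selector with at most $Q$ queries has ratio at least $(1-\delta)\rho^*$.*

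Initially, the optimum of every class will be close to its fractional optimum. We then degrade the selected class in small steps, while monotonicity forces the selector to keep choosing it.

### 4.1 A chain of boxes

Fix a class, and write $c,d,w$ for $c_j,d_j,w_j$.

**Parameters.** Let $\eta=\min\{\delta/2,\,1-1/c\}$, and set
$$K=\lceil 2\ln d/\ln c\rceil+1,\qquad t=\lceil K/\eta\rceil,\qquad \bar t=t+K,\qquad \lambda=\lceil 48\bar t/\eta+2\ln(4kKQ)\rceil,$$
$$b=\lceil C\lambda d\rceil,\qquad r=\lceil b(\bar t+2)/\eta\rceil,\qquad y^*=\lceil b\bar t/d\rceil.$$
Here $C\ge1$ is a sufficiently large constant depending on $c$ and $\eta$. The class has $b^2=O(d^2\log^2(dQ))$ agents, divided into blocks $B_0,\dots,B_{b-1}$ of size $b$. Note that $r\le4b\bar t/\eta\le b^2$.

Define $y_0=z_0=b\bar t$, and
$$z_{p+1}=\lceil (y_p+2\lambda)/c\rceil,\qquad y_{p+1}=\max\{z_{p+1}+2\bar t,\ y^*\}.$$
Since $y_p\ge y^*\ge C\lambda\bar t$, a large $C$ ensures that $z_{p+1}+2\bar t\le y_p/\sqrt c$. It follows that both sequences are nonincreasing, and that $y_{K-1}=y_K=y^*$. Again for large $C$,
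$$y_p\le cz_p,\qquad z_p\ge4\lambda\bar t,\qquad z_K+2\bar t+1\le(1+\eta)\frac{b\bar t}{cd}. \tag{3}$$

**Hidden sets and bids.** Permute each block uniformly and independently. For $0\le p\le K$, let $T_p$ consist of the first $t+p$ agents of every block. Put $a=w/(b\bar t)$. The bid vector $v^p$ equals $a$ on $T_p$ and $a/b^2$ elsewhere.

**The boxes.** For bids $u$, let $A(u)$ be the first $r-2b$ agents in the order of $u$. Let $\kappa$ be the number of bids that are at least $a$. With block indices taken modulo $b$, define
$$J(u)=B_\kappa\cup\{i\in B_{\kappa-1}:u_i\ge a\}.$$
The rule $J$ is monotone. Indeed, a winner changes $\kappa$ only if she lies in $B_\kappa$ and her bid crosses $a$. In that case she belongs to the second part of the new set.

Box $p$ has the feasible family and algorithm
$$\mathcal F_p=\{S:|S|\le r,\ |S\cap T_p|\le y_p\},$$
$$M^p(u)=J(u)\cup\{i\in A(u): i\notin T_p,\text{ or } i\text{ is among the first }z_p\text{ agents of }T_p\text{ in the order of }u\}.$$
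Since $J(u)$ lies in two blocks, $M^p(u)\in\mathcal F_p$. Raising a bid can only shrink the set of the agent's predecessors, so $M^p$ is monotone. Also, $\mathcal F_{p+1}\subseteq\mathcal F_p$ and $M^{p+1}(u)\subseteq M^p(u)$.

We realize all families of this class by Lemma 2.3 with the same $r$. They therefore give identical answers to LP queries.

**Lemma 4.2.** *Let $\mathcal F\supseteq\mathcal F_p$ be downward closed, and suppose that every $S\in\mathcal F$ has $|S|\le r$ and $|S\cap T_p|\le cz_p$. Then $M^p$ is a $c$-approximation for $\mathcal F$, and the integrality gap is at most $d$. In particular, box $p$ is a $(c,d)$-box.*

**Proof.** Let $S\in\mathcal F$ and $X=A(u)\cap T_p$. The algorithm keeps the $z_p$ best agents of $X$, or all of $X$. Hence $u(S\cap X)\le c\cdot u(M^p(u)\cap X)$. It also keeps $A(u)\setminus X$, which consists of the best agents outside $X$. This set has size at least $r-2b-b\bar t\ge r/c$, so $u(S\setminus X)\le c\cdot u(A(u)\setminus X)$.

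For the gap, take the $r$ highest bidders, and among those in $T_p$ keep only the best $y_p$. The result is feasible. It retains a $1/d$ fraction of the value, since $|T_p|\le dy_p$. ∎

### 4.2 Bridges

Fix $p<K$, and let $D=T_{p+1}\setminus T_p$. Let $\mathrm{Pre}(u)$ be the longest prefix of the order of $u$ that contains at most $\lambda$ agents of $D$. The *bridge* between boxes $p$ and $p+1$ is given by
$$\mathcal F^*=\mathcal F_{p+1}\cup\{S\in\mathcal F_p:|S\cap D|\le2\lambda\},\qquad H(u)=M^{p+1}(u)\cup\big(M^p(u)\cap\mathrm{Pre}(u)\big).$$
Observe that
$$H(u)=M^p(u)\ \text{ if }|A(u)\cap D|\le\lambda,\qquad H(u)=M^{p+1}(u)\ \text{ if }|\mathrm{Pre}(u)\cap T_{p+1}|\le z_{p+1}. \tag{4}$$

**Lemma 4.3.** *The bridge is a $(c,d)$-box.*

**Proof.** The rule $\mathrm{Pre}$ is monotone. Unions and intersections of monotone rules are monotone, so $H$ is monotone.

If the second condition of (4) holds, then $H(u)\in\mathcal F_{p+1}$. Otherwise, $\mathrm{Pre}(u)$ contains the first $z_{p+1}$ agents of $T_{p+1}$, and hence $H(u)\cap D\subseteq\mathrm{Pre}(u)\cup J(u)$. This gives $|H(u)\cap D|\le\lambda+2\le2\lambda$. As $H(u)\subseteq M^p(u)$, the output is again in $\mathcal F^*$.

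Every set in $\mathcal F^*$ has at most $y_p+2\lambda\le cz_{p+1}$ agents of $T_{p+1}$. Since $H(u)\supseteq M^{p+1}(u)$, Lemma 4.2 gives the ratio and the gap. ∎

### 4.3 Following the chain

**Proof of Theorem 4.1.** Take independent classes, and draw their chains independently. For a class $j$, let *run $(j,p)$* be the following run of the selector. Class $j$ has box $p$ and bids $v^p$, and every other class has its box $0$ and its bids $v^0$.

**Claim I:** *With positive probability, for all $j$ and $p$, the bridge between boxes $p$ and $p+1$ of class $j$ reproduces all answers of both run $(j,p)$ and run $(j,p+1)$.*

Fix $j$, $p$ and the chains of the other classes. Run $(j,p)$ is then determined by $T_p$. List the set $A(u)$ for each of its algorithm queries $u$ to class $j$. Also list the class-$j$ part of each feasibility query, if that part has size at most $r$.

Given $T_p$, the set $D$ contains one independent uniform agent from each block, chosen among at least $b/2$ candidates. Thus a listed set contains at most $2r/b\le\lambda/6$ agents of $D$ in expectation. By a Chernoff bound, it contains more than $\lambda$ with probability at most $2^{-\lambda}$. If no listed set does, then the bridge reproduces run $(j,p)$, by (4) and the definition of $\mathcal F^*$.

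Run $(j,p+1)$ is determined by $T_{p+1}$. For each of its algorithm queries $u$, list the first $z_{p+1}+1$ agents of $T_{p+1}$ in the order of $u$, if there are that many. Also list each feasibility query that has more than $z_{p+1}$ agents of $T_{p+1}$.

Given $T_{p+1}$, the set $D$ contains one independent uniform member of $T_{p+1}$ from each block. By (3), a listed set contains at least $4\lambda$ agents of $D$ in expectation. It therefore contains at most $2\lambda$ with probability at most $e^{-\lambda/2}$. Suppose that no listed set does. Then every algorithm query satisfies the second condition of (4), and no feasibility query concerns a set in $\mathcal F^*\setminus\mathcal F_{p+1}$. So the bridge reproduces this run as well.

The total failure probability for class $j$ is at most $2KQe^{-\lambda/2}\le1/(2k)$. This proves the claim. Fix chains for which it holds.

**Claim II:** *If run $(j,p)$ selects class $j$, then so does run $(j,p+1)$.*

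Replace box $p$ by the bridge. By Claim I, class $j$ is selected at $v^p$. Now raise the bids of $D$ to $a$ one at a time, in the block order $B_0,B_1,\dots,B_{b-1}$.

Since $|T_p|$ is a multiple of $b$, the next agent to be raised always lies in $J$. She therefore wins whenever class $j$ is selected. By monotonicity, she still wins after the raise, so class $j$ remains selected. We end at $v^{p+1}$, where Claim I allows us to replace the bridge by box $p+1$. This proves the claim.

The runs $(j,0)$ are all the same run. Let $j$ be the class that it selects. By Claim II, run $(j,K)$ selects $j$ too.

In that run, every class $i\neq j$ has optimum at least $w_i/(1+\delta/2)$, because its set $T_0$ is feasible. Class $j$ has optimum at least $ay^*\ge w_j/d_j$. By (3), the output has value at most $a(z_K+2\bar t+1)\le(1+\delta/2)w_j/(c_jd_j)$. By (2), the ratio is at least
$$\frac{1-w_j+w_j/d_j}{(1+\delta/2)^2\,w_j/(c_jd_j)}=\frac{\rho^*}{(1+\delta/2)^2}\ge(1-\delta)\rho^*. \qquad∎$$

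The same proof applies to exclusive classes. With equal parameters it gives the lower bound $(1-\delta)cd$. In that case MAX-Select achieves $cd$, and the untruthful maximum achieves $c$.

The assumption $c_j>1$ cannot be dropped. The value found by an exact algorithm is nondecreasing in the bids, and can replace the relaxation.

**Corollary 4.4.** *Fix $k\ge2$ and $c_1,\dots,c_k>1$. Every monotone selector that makes polynomially many algorithm and feasibility queries, and no LP queries, has ratio $\Omega(\sqrt n/\log n)$ on instances with at most $n$ agents.*

**Proof.** Apply Theorem 4.1 with $Q=n^{O(1)}$ and with every $d_j$ a small constant multiple of $\sqrt n/\log n$. ∎

## 5 Arbitrary Unifiers

In this section, we allow any feasible output. The proof above raised winners of negligible value, whom a general unifier could simply discard. We now raise only winners chosen by the unifier itself.

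**Theorem 5.1.** *For all $\beta\in(0,1/2]$ and $\delta,\epsilon>0$, there are constants $\gamma>0$ and $d$ such that the following holds for infinitely many $n$. Consider instances with two exclusive classes, each a $(1+\epsilon,d)$-box on $n$ agents. No monotone unifier with at most $2^{\gamma n}$ queries always outputs a set $S$ such that*

1. *$v(S)\ge(\beta+\delta)\,\mathrm{OPT}(v)$, and*
2. *$v(S)\ge(1-\beta)\,v(M_j(v))$, where $j$ is the class that contains $S$.*

For $\beta=1/2$, the first condition implies the second. This gives the following.

**Corollary 5.2.** *For fixed $\epsilon,\delta>0$, no monotone unifier with $2^{o(n)}$ queries achieves ratio $2-\delta$ on all instances with two exclusive classes and monotone $(1+\epsilon)$-approximation algorithms.*

Each class will have a valuable *planted* set, hidden among public *decoys*. A query can expose the planted set only if it reflects knowledge of that set, or of the bids of many of its members. We destroy the first kind of knowledge by removing random members. We destroy the second by raising random winners to a common bid.

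### 5.1 The construction

Assume that a unifier violates the theorem. We may assume that $\delta\le1/2$ and $\epsilon\le\eta$, where $\eta=\delta/15$. The notation is independent of Section 4.

**Parameters.** Set
$$a=\beta+9\eta,\qquad \alpha=\beta\epsilon/60,\qquad K=\lceil5/(\alpha\eta)\rceil,\qquad \Gamma=e^4/\eta.$$
Choose an integer $L\ge20(K+1)/\epsilon$ such that
$$\Gamma^K\big(4e/(\eta L)\big)^{\eta/4}\le1/2. \tag{5}$$
Let $\Lambda=\lceil2L/\eta\rceil$ and $h=\lceil12/\eta^2\rceil$. For $\ell\in[L]$, let $b_\ell=h^{L-\ell}$ and $\pi_\ell=1/(\Lambda b_\ell)$. For a large multiple $n$ of $h^L$, put
$$V=\frac{Ln}{\Lambda h^L},\qquad s=\Big\lfloor\frac{\eta V}{4h^{L+1}}\Big\rfloor,\qquad r=\Big\lfloor\frac{\epsilon s}{5(K+1)}\Big\rfloor,\qquad \Delta=\frac{\alpha r}{10L}.$$
All four quantities are $\Theta(n)$.

Finally, let $m=\lceil\kappa n\rceil$ and $Q=\lceil 2^{\gamma n}\rceil$. The constant $\kappa>0$ is sufficiently small in terms of the constants above, and $\gamma$ is sufficiently small in terms of those and $\kappa$. In particular, $Km\le s/3$ and $2\log_2(2Q)<r$.

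**States.** A *state* of a class consists of a planted set $P$ and a level in $\{0,\dots,L+1\}$ for every agent. An agent of level $\ell$ bids $h^\ell$. Let $N_\ell$ be the set of agents of level $\ell$, let $P_\ell=P\cap N_\ell$, and let $P^\circ=P_1\cup\dots\cup P_L$. To *lift* an agent is to move her to level $L+1$.

In the initial state, the agents are independent. An agent has level $\ell\in[L]$ with probability $h^{-2\ell}$, and is then planted with probability $\pi_\ell$. The remaining agents have level $0$ and are not planted. Thus $\mathbb E[v(P_\ell)]=V/L$.

**Decoys.** For each $\ell\in[L]$, fix a partition of the class into $b_\ell$ equal blocks. A *decoy* is a subset of size at most $\lceil aV/h^\ell\rceil$ of one block of the $\ell$-th partition, for some $\ell$.

For a vector $y\ge0$, let $Y(y)$ be the largest $y$-value of a decoy, and let $\lambda(y)=Y(y)/(aV)$. Then
$$y\big(\{i:y_i>\lambda(y)h^\ell\}\big)\le b_\ell\,Y(y). \tag{6}$$
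Indeed, a block of the $\ell$-th partition cannot contain $\lceil aV/h^\ell\rceil$ such agents, as they would form a decoy of value above $Y(y)$. So the agents in question form one decoy per block.

Call an initial state *regular* if $|v(P)-V|\le\eta V$, and every block contains at most twice the expected number of agents of each level in $[L]$. This has probability $1-o(1)$. All states that we reach arise from a regular state by unplanting agents and lifting at most $Km$ planted agents. In such states,
$$v(P)\le(1+2\eta)V,\qquad v(X)\le\eta V\ \text{ if }|X|\le4s,\qquad v(B)\le(a+2\eta)V\ \text{ for every decoy }B. \tag{7}$$
The first two bounds follow from the choice of $s$. For the third, consider a decoy of the $\ell$-th partition. Levels up to $\ell$ contribute at most $aV+h^L$. Levels $\ell+1,\dots,L$ contribute at most $(2n/b_\ell)\sum_{j>\ell}h^{-j}\le4\Lambda V/(Lh)\le\eta V$. Lifted agents contribute at most $\eta V/12$.

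**The boxes.** For $0\le p\le K$, define
$$\mathcal F_p(P)=\{S:\ |S\setminus B|\le3s+r\text{ for some decoy }B,\ \text{ or }\ |S\setminus P|\le s+(p+1)r\}.$$
For bids $u$, the *completion* $B^u$ of a decoy $B$ adds the first $3s$ agents outside $B$ in the order of $u$. The completion $P^u$ adds the first $s$ agents outside $P$. If fewer agents remain, all are added.

Algorithm $M_P$ returns the most valuable completion of a decoy or of $P$. It breaks ties in a fixed order, with decoys first.

This algorithm is monotone, even if the candidates' values are multiplied by fixed positive weights. To see this, let a winner raise her bid. She stays in the winning completion, whose value does not decrease. Any completion that omits her after the raise was the same set before it, and so it still loses.

The families allow at most $(K+1)r\le\epsilon s/5$ more free agents than the completions use. Hence $M_P$ is a $(1+\epsilon/5)$-approximation for every $\mathcal F_p(P)$. We realize all families by Lemma 2.3 with size bound $n$. Then LP queries always return the sum of the bids, and the gap is at most $n/s$, which is bounded by a constant $d$. So every state, regular or not, defines a legal box for each $p$.

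Draw the initial states of the two classes independently, and use $p=0$. After renaming the classes, we can fix a regular state of class 2 such that, with probability at least $1/3$, class 1 is regular and is served. From now on only class 1 changes. Because of class 2, we always have $\mathrm{OPT}\ge(1-\eta)V$.

### 5.2 One round

We perform rounds $p=0,\dots,K-1$. Round $p$ starts in a state $\sigma$, with bids $v$ and planted set $P$, in which the unifier serves class 1 on the box $(\mathcal F_p(P),M_P)$. Call this run the *old run*. Throughout the round, $N_\ell$, $P_\ell$ and $P^\circ$ refer to $\sigma$.

A *line* is a set of bid vectors obtained by varying one coordinate. The next lemma lets us combine two monotone algorithms into a bridge.

**Lemma 5.3.** *Every set of at most $Q$ bid vectors has a superset $U$ of size at most $2Q$ such that, for each $u\notin U$, fewer than $r$ of the $n$ lines through $u$ meet $U$.*

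**Proof.** We use the standard entropy proof of the edge-isoperimetric inequality. If $X$ is uniform on a finite set $U$, then $\sum_i \mathsf H(X_i\mid X_{-i})\le\log_2|U|$. The $i$-th term is at least the fraction of points that share their $i$-th line with another point. So at most $|U|\log_2|U|$ pairs of a point and a direction have a shared line.

Now add violating points one at a time. After $Q$ additions, there would be at least $rQ>2Q\log_2(2Q)$ such pairs, which is impossible. ∎

Fix such a set $U$ for the class-1 algorithm queries of the old run, as a function of $\sigma$. Let $\mathcal O$ be the set of orders of all vectors on lines that meet $U$, so that $|\mathcal O|\le2Qn^2$. Let $\mathcal Z$ consist of all intervals of these orders, and the class-1 feasibility queries of the old run.

**Unplanting.** Put each agent of $P^\circ$ into a set $R$ independently with probability $\alpha$. Let $R_\ell=R\cap P_\ell$ and $P'=P\setminus R$. We abort unless

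**(G1)** $|v(R)-\alpha v(P^\circ)|\le\alpha\eta V/2$, and $|Z\cap R_\ell|\ge\alpha|Z\cap P_\ell|-\Delta$ for all $Z\in\mathcal Z$ and $\ell\in[L]$.

In particular, $v(R)\le\eta V$.

**The bridge.** Let $\mathcal F^*=\mathcal F_p(P)\cup\mathcal F_{p+1}(P')$. Let $M^-$ choose the best among the completions of the decoys, of $P'$ and of $P$, where the value of $P^u$ is divided by $1+\epsilon/5$. Ties are broken in that order, and among decoys as before.

The algorithm $H$ decides separately for each agent $i$. If the line through $u$ in direction $i$ meets $U$, it follows $M_P(u)$. Otherwise, it follows $M^-(u)$.

**Lemma 5.4.** *The bridge $(\mathcal F^*,H)$ is a $(1+\epsilon,d)$-box. Under (G1), it reproduces all answers of the old run.*

**Proof.** On each line in direction $i$, agent $i$ is governed by a single monotone algorithm. Hence $H$ is monotone. On $U$, we have $H=M_P$.

Outside $U$, the set $H(u)$ differs from $M^-(u)$ in fewer than $r$ agents, and is therefore feasible. None of these agents is among the first $s$, since every completion contains those. Thus $u(H(u))\ge(1-r/s)\,u(M^-(u))$. Since $\mathcal F^*\subseteq\mathcal F_K(P)$, the ratio is at most $(1+\epsilon/5)^2/(1-\epsilon/5)\le1+\epsilon$. The gap is still at most $n/s$.

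The algorithm queries of the old run lie in $U$, so their answers are unchanged. A feasibility query $S$ could change its answer only if $S\in\mathcal F_{p+1}(P')\setminus\mathcal F_p(P)$. Then $|S|>3s$ and
$$s+(p+1)r<|S\setminus P|\le|S\setminus P'|\le s+(p+2)r\le2s.$$
Hence $|S\cap R|<r$ and $|S\cap P|>s$. But (G1) gives $|S\cap R|\ge\alpha(s-Km)-L\Delta\ge\alpha s/2\ge r$, a contradiction. ∎

**Lifting.** Repeat the following step $m$ times. Run the unifier on the bridge at the current bids. Let $E$ be the set of its winners in $P^\circ\setminus R$ that have not yet been lifted. Lift one agent of $E$, chosen with probability proportional to her bid.

By Lemma 5.4 and monotonicity, class 1 is served at every step, and also after the last one. The next lemma shows that the step is well defined.

**Lemma 5.5.** *At every step, $v(E)\ge\eta V$. Moreover, if $G\subseteq P^\circ$ and $v(G)\ge(\beta+7\eta)V$, then the next lifted agent lies in $G$ with probability at least $\eta/2$.*

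**Proof.** Let $u$ be the current bids and $S$ the output. By condition 1,
$$u(S)\ge(\beta+\delta)(1-\eta)V\ge(\beta+14\eta)V>(a+3\eta)V.$$
By (7), $S$ cannot be covered by a decoy and $3s+r$ further agents. So $|S\setminus P|\le2s$. Each of $S\setminus P$, $R$ and the set of lifted agents has value at most $\eta V$. This gives $v(E)\ge\eta V$.

Since $P$ is feasible, condition 2 gives $u(S)\ge(1-\beta)u(P)/(1+\epsilon)\ge(1-\beta-\eta)u(P)$. Therefore
$$u(P\setminus S)\le(\beta+\eta)(1+2\eta)V+\eta V\le(\beta+4\eta)V.$$
Every agent of $G\setminus E$ lies in $P\setminus S$, lies in $R$, or has been lifted. Hence $v(G\cap E)\ge\eta V$, while $v(E)\le2V$. ∎

Let $D$ be the set of agents lifted in this round, and let $\sigma'$ be the resulting state, with planted set $P'$. The *new run* is the run at the bids of $\sigma'$ on the box $(\mathcal F_{p+1}(P'),M_{P'})$. For the given $p$, it is determined by $\sigma'$ alone.

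Let $\mathcal O'$ be the set of orders of its class-1 algorithm queries. Let $\mathcal Z'$ consist of all intervals of these orders, and the sets $S\setminus P'$ for its class-1 feasibility queries $S$.

A *guess* in an order is a tuple $(Z_1,\dots,Z_L)$ of disjoint, possibly empty, intervals. Its *hit set* is $G=\bigcup_\ell(Z_\ell\cap P_\ell)$. The round is *good* if (G1) and the following three conditions hold. We abort after a round that is not good.

**(G2)** $|Z\cap R_\ell|\le2\alpha\pi_\ell|Z\cap N_\ell|+\Delta$ for all $Z\in\mathcal Z'$ and $\ell\in[L]$.

**(G3)** Every guess in an order of $\mathcal O$ with $v(G)\ge(\beta+7\eta)V$ has $|G\cap D|\ge\eta m/4$.

**(G4)** Every guess in an order of $\mathcal O'$ has $|G\cap D|<\eta m/4$.

**Lemma 5.6.** *The probability that round $p$ is reached and is not good is $o(1)$.*

**Proof.** Given $\sigma$, the families $\mathcal Z$ and $\mathcal O$ are fixed. By Hoeffding's inequality, (G1) fails with probability at most $Qn^{O(1)}e^{-\Omega(n)}$. Each order has at most $(n+1)^{2L}$ guesses. By Lemma 5.5 and a Chernoff bound, (G3) fails with probability at most $Qn^{O(1)}e^{-\eta m/16}$. Both bounds are $o(1)$.

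For (G2) and (G4), we must condition on $\sigma'$, whose distribution the unifier has influenced. We compare the process with a *reference chain* that ignores the unifier. It has the same initial distribution. In each round, every agent of $P^\circ$ is independently unplanted with probability $\alpha$. If she is not, she is lifted with probability $mv_i/V\le1/2$.

**Claim I:** *A sequence of states is at most $\Gamma^{Km}$ times as likely in the true process as in the reference chain.*

Condition on $\sigma$ and $R$. By Lemma 5.5, the true process lifts a given set $D$ with probability at most $m!\prod_{i\in D}(v_i/(\eta V))$. Since $v(P^\circ)\le2V$, the reference chain lifts exactly $D$ with probability at least $e^{-4m}\prod_{i\in D}(mv_i/V)$. The ratio is at most $\Gamma^m$ per round, which proves the claim.

In the reference chain, the agents evolve independently. Given $\sigma'$, their histories remain independent, and $\mathcal O'$ and $\mathcal Z'$ are fixed.

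**Claim II:** *In the reference chain, (G2) fails with probability at most $Qn^{O(1)}e^{-2\Delta^2/n}$.*

Only an agent who is unplanted and of level $\ell$ in $\sigma'$ can belong to $R_\ell$. Such an agent lies in $N_\ell$, and belongs to $R_\ell$ with conditional probability at most $\alpha\pi_\ell/(1-\pi_\ell)\le2\alpha\pi_\ell$. Hoeffding's inequality and a union bound prove the claim.

**Claim III:** *In the reference chain, (G4) fails with probability at most $Q(n+1)^{2L}(4e/(\eta L))^{\eta m/4}$.*

Index the guesses by the number of the query and the endpoints of the intervals. For a fixed index, the guess is a function of $\sigma'$.

Let $\mu$ be the probability that a given agent has level $L+1$ in $\sigma'$. The probability that she is lifted from level $\ell$ in this round is at most $h^{-2\ell}\pi_\ell\cdot mh^\ell/V=m/(Ln)$. A guess assigns her at most one level. So given $\sigma'$, each agent of level $L+1$ lies in $G\cap D$ independently, with probability at most $m/(Ln\mu)$.

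Let $x=\lceil\eta m/4\rceil$. The expected number of $x$-subsets of level $L+1$ is $\binom nx\mu^x$. Therefore
$$\Pr[|G\cap D|\ge x]\le\binom nx\Big(\frac m{Ln}\Big)^x\le\Big(\frac{4e}{\eta L}\Big)^{\eta m/4},$$
and the claim follows by a union bound.

Multiply the bounds of Claims II and III by $\Gamma^{Km}$. The first product is $o(1)$ by the choice of $\kappa$ and $\gamma$. By (5), the second is at most $Q(n+1)^{2L}2^{-m}=o(1)$. ∎

### 5.3 Crossing the bridge

**Lemma 5.7.** *In a good round, the bridge reproduces all answers of the new run.*

**Proof.** Let $u$ be a class-1 algorithm query of the new run. The first two claims below together give $H(u)=M_{P'}(u)$.

**Claim I:** *$M^-(u)=M_{P'}(u)$.*

Let $W$ be the first $s$ agents in the order of $u$, and let $\tau$ be the smallest bid in $W$. Delete $R\setminus W$ from $P^u$. At most $s+|R\cap W|$ agents outside $P'$ remain. Deleting at most $|R\cap W|$ more agents, all outside $W$, leaves at most $s$ of them. Hence
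$$u(P^u)-u((P')^u)\le\sum_{i\in R}\min\{u_i,\tau\}=\int_0^\tau|R\cap\{i:u_i>x\}|\,dx\le2\alpha\sum_{\ell=1}^L\pi_\ell\,u(N_\ell)+L\Delta\tau,$$
where the last step uses (G2).

By (6) and $|N_\ell|\le2h^{-2\ell}n$, we have $\pi_\ell\,u(N_\ell)\le2\lambda(u)V/L+Y(u)/\Lambda$. These terms sum to at most $3Y(u)/\beta$. The displayed difference is therefore at most
$$\epsilon\,(Y(u)+s\tau)/10\le(\epsilon/5)\,u(M_{P'}(u)).$$
So $M^-$ does not choose the candidate $P$, and the claim follows.

**Claim II:** *If some line through $u$ meets $U$, then $M_P(u)=M_{P'}(u)$.*

The order of $u$ now lies in both $\mathcal O$ and $\mathcal O'$. By (G3) and (G4), all its guesses have $v(G)<(\beta+7\eta)V$. By (G1) and (G2), all its intervals $Z$ satisfy
$$|Z\cap P_\ell|\le2\pi_\ell|Z|+r/(5L). \tag{8}$$

This time, let $W$ be the first $3s$ agents, and let $\tau$ be the smallest bid in $W$. Obtain $y$ from $u$ by setting the bids of $W$ to zero. Write $Y=Y(y)$ and $\lambda=\lambda(y)$. Some decoy completion has value at least $u(W)+Y$.

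By (8), $|W\cap P|\le6Ls/\Lambda+r/5+Km\le s$. So $P^u\setminus P$ lies in $W$, and $P^u$ omits at least $s$ agents of $W$. Thus
$$u(P^u)\le u(W)-s\tau+y(P).$$
We bound $y(P)$ in four parts.

- Agents lifted in earlier rounds contribute at most $Km\tau$.
- Agents $i\in P_\ell$ with $y_i\le\lambda h^{\ell-1}$ contribute at most $\lambda v(P^\circ)/h\le\eta\lambda V$ in total.
- Agents $i\in P_\ell$ with $\lambda h^{\ell-1}<y_i\le\lambda h^\ell$ form the hit set of a guess. They contribute at most $(\beta+7\eta)\lambda V$.
- For the agents $i\in P_\ell$ with $y_i>\lambda h^\ell$, apply (8) to the intervals $\{i:y_i>\max\{x,\lambda h^\ell\}\}$ and integrate over $x\in[0,\tau]$. By (6), they contribute at most $2\pi_\ell b_\ell Y+r\tau/(5L)$. Summing over $\ell$ gives at most $2LY/\Lambda+r\tau/5\le\eta\lambda V+r\tau/5$.

Altogether, $y(P)\le a\lambda V+s\tau=Y+s\tau$. So some decoy completion is at least as valuable as $P^u$, which in turn is at least as valuable as $(P')^u$. Both algorithms therefore choose the same decoy.

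**Claim III:** *Feasibility queries keep their answers.*

A query $S$ could change its answer only if $S\in\mathcal F_p(P)\setminus\mathcal F_{p+1}(P')$. Let $Z=S\setminus P'$ and $x=|Z\cap R|$. Then $x>r$ and $|Z|\le2s+x$. By (G2), $x\le2\alpha(2s+x)/\Lambda+L\Delta$. This implies $x\le s/\Lambda+r/5\le r$, a contradiction. ∎

**Proof of Theorem 5.1.** At the end of a round, the unifier serves class 1 on the bridge. If the round is good, Lemma 5.7 shows that the new run serves class 1 too, so the next round can start. By Lemma 5.6, all $K$ rounds are performed and are good with probability at least $1/3-o(1)$.

In each of these rounds, Lemma 5.5 gives $v(P^\circ)\ge\eta V$. By (G1), the round decreases $v(P^\circ)$ by at least $\alpha\eta V/2$. The total decrease is at least $5V/2$. This is impossible, since the initial value is at most $(1+\eta)V$. ∎

### 5.4 Why determinism matters

Randomization removes the obstacle. The following mechanism applies the consensus and cross-checking ideas of Goldberg and Hartline [12] and Ha and Hartline [13].

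**Theorem 5.8.** *Consider two exclusive classes with $n$ agents in total and monotone $(1+\epsilon)$-approximation algorithms, where $0<\epsilon\le1$. There is a distribution over monotone unifiers, each making $\mathrm{poly}(n,1/\epsilon)$ queries, whose expected value is at least $(1-O(\sqrt\epsilon))\,\mathrm{OPT}$.*

**Proof.** Round all positive bids down to powers of $1+\epsilon$, losing a factor of at most $1+\epsilon$. Draw $x$ uniformly from $[0,\sqrt\epsilon]$. Say that class 1 *leads* if $v(M_1(v))\ge e^xv(M_2(v))$, and that class 2 leads otherwise. Serve an agent $i$ of class $j$ if

- she belongs to $M_j(v)$,
- her bid is positive and at least $(\epsilon/n)\|v\|_\infty$, and
- class $j$ leads for every rounded bid of hers that is at least $v_i$.

Each condition is monotone in her bid. Only the leading class is served, so the output is feasible. A bid above $6n\|v\|_\infty$ always makes her class lead, so the last condition takes polynomially many queries to check.

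With probability at least $1-2\sqrt\epsilon$, we have $|\ln(\mathrm{OPT}_1/\mathrm{OPT}_2)-x|>\ln(1+\epsilon)$. In that case the leading class keeps leading when any of its bids increases, because its optimum does not decrease. The last condition then removes nobody, and the second removes value at most $\epsilon\,\mathrm{OPT}$. Finally, the algorithm of the leading class finds value at least $e^{-\sqrt\epsilon}\,\mathrm{OPT}/(1+\epsilon)$. ∎

## References

[1] Y. Azar and I. Gamzu. Truthful unification framework for approximating packing integer programs with choices. Extended abstract in *Proceedings 35th ICALP*, pages 833–844, 2008.

[2] M. Babaioff, R. Lavi, and E. Pavlov. Single-value combinatorial auctions and implementation in undominated strategies. In *Proceedings 17th SODA*, pages 1054–1063, 2006.

[3] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *Proceedings 23rd SODA*, 2012.

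[4] K. Banihashem, M. T. Hajiaghayi, and B. Lucier. Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189, 2026.

[5] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. In *Proceedings 37th STOC*, pages 39–48, 2005.

[6] S. Chawla, N. Immorlica, and B. Lucier. On the limits of black-box reductions in mechanism design. In *Proceedings 44th STOC*, 2012.

[7] C. Chekuri and I. Gamzu. Truthful mechanisms via greedy iterative packing. In *Proceedings 12th APPROX*, 2009.

[8] G. Christodoulou, V. Gkatzelis, and D. Schoepflin. Optimal deterministic clock auctions and beyond. In *Proceedings 13th ITCS*, 2022.

[9] P. Dütting, V. Gkatzelis, and T. Roughgarden. The performance of deferred-acceptance auctions. *Mathematics of Operations Research*, 42(4), 2017.

[10] E. Gergatsouli, B. Lucier, and C. Tzamos. Black-box methods for restoring monotonicity. arXiv:2003.09554, 2020.

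[11] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *Proceedings 20th SODA*, 2009.

[12] A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. In *Proceedings 14th SODA*, 2003.

[13] B. Q. Ha and J. D. Hartline. Mechanism design via consensus estimates, cross checking, and profit extraction. In *Proceedings 23rd SODA*, 2012.

[14] A. Mu'alem and N. Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. In *Proceedings 18th AAAI*, pages 379–384, 2002.

[15] W. Suksompong. On black-box transformations in downward-closed environments. arXiv:1707.00230, 2017.

[16] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.
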